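# On the minimal size of a two-layered perceptron that sorts bounded integers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels proved that a perceptron with the hard-limiting response function needs three layers to find the sorting permutation of $n\ge3$ real numbers, and that $O(n^2)$ hidden units then suffice. We strengthen their impossibility theorem to a quantitative one. Let $N(n,k)$ be the least number of hidden units with which a two-layered perceptron of this type, with arbitrary real weights, solves the same problem for integers in $[-k,k]$. We show that $N(n,k)=O(n^5\log^2(nk)\log^{4/3}(n\log k))$ for $k\ge2$, and that $N(n,k)$ is at least a constant times $n^5\log^2k/\log^6n$ if $\log k\ge n^{12}$. In this range the exponents 5 and 2 are therefore both optimal. Under the weaker assumption $k\ge n^{28}$ we obtain a lower bound of order $n^3\log^2k$.

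*Keywords:* multi-layered perceptrons, minimal number of hidden units, discrepancy, sorting

## 1 Introduction

The designer of a feedforward network can often trade layers for hidden units, and needs to know the rate of exchange. For hard-limiting units and real inputs, local obstructions can rule out two layers altogether; see Gibson & Cowan [5] and Brightwell, Kenyon & Paugam-Moisy [3]. These obstructions disappear on a finite set of inputs, where two layers always suffice. The question then becomes how many units the missing layer costs.

For sorting, the qualitative question was settled by Zwietering, Aarts & Wessels [13]. Their problem ABSSORT asks for the permutation matrix that sorts $n$ numbers. They solve it with three layers and $O(n^2)$ hidden units, and show that two layers do not suffice for real inputs if $n\ge3$. They also observe that two layers do suffice for integers in $[-k,k]$, and they expect that $O(k\cdot n!)$ hidden units are enough in that case.

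Other work on shallow sorting networks uses different models. Siu, Bruck, Kailath & Hofmeister [12] show that depth three is optimal for threshold circuits of polynomial size with polynomially bounded weights, when the numbers are read and written in binary. Dutta, Safran & Valiant [4] study the approximation of order statistics by ReLU networks. We know of no earlier work that determines the cost of two layers in the model of [13], where the weights are unrestricted.

In this paper we bound that cost, $N(n,k)$, from both sides. For $n\ge3$ and an absolute constant $C$ we prove

$$
\begin{aligned}
N(n,k)&\le C\,n^5\log^2(nk)\,\log^{4/3}(n\log k)&&\text{if }k\ge2,\\
N(n,k)&\ge n^3\log^2k\,/\,C&&\text{if }k\ge n^{28},\\
N(n,k)&\ge n^5\log^2k\,/\,(C\log^6n)&&\text{if }\log k\ge n^{12}.
\end{aligned}
$$

Thus, for numbers of $b\ge n^{12}+2$ bits, removing the third layer raises the size from $O(n^2)$ to $n^5b^2$, up to factors polylogarithmic in $nb$. Letting $k\to\infty$ recovers the impossibility theorem of [13]. The upper bound confirms the expectation stated there, and replaces $k\cdot n!$ by a polynomial in the input length.

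Several classical ideas enter the proofs. The upper bound combines the rank counting of [13] with jittered sampling; see Beck & Chen [2], and Makovoz [8] for stratified sampling of hidden units. The main lower bound uses symmetrization as in Minsky & Papert [9], Markov's polynomial inequality as in Nisan & Szegedy [10], and a variant of Littlewood's mixed-norm argument [7]. It also uses a random restriction, a standard tool for threshold circuits; see Kane & Williams [6]. Its last ingredient is a discrepancy estimate in the spirit of Alexander [1], which we prove in the form needed here.

Section 2 fixes the model. Section 3.1 gives the construction, Section 3.2 the cubic lower bound, and Sections 3.3 and 3.4 the quintic lower bound. Section 4 lists what remains open.

## 2 Preliminaries

Logarithms have base 2. The constants implied by $O(\cdot)$ and $\gtrsim$ are absolute. Let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ otherwise. A two-layered perceptron (2-LP) has hidden units $\theta(\lambda\cdot x+\beta)$, and each of its outputs is $\theta$ applied to an affine combination of the hidden units. All weights are arbitrary real numbers.

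**Formulation 1 (ABSSORT$(n,k)$)** Say that $x_a$ *precedes* $x_j$ if $x_a<x_j$, or if $x_a=x_j$ and $a<j$.

- Given $x\in\{-k,\dots,k\}^n$,
- Find $y\in\{0,1\}^{n\times n}$, where $y_{ij}=1$ if and only if exactly $i-1$ numbers precede $x_j$.

This is the output representation of [13]. Let $N(n,k)$ be the least number of hidden units of a 2-LP that solves ABSSORT$(n,k)$. Fixing $x_n=k$ shows that $N(n,k)\ge N(n-1,k)$.

Since there are finitely many inputs, a hidden bias can be increased slightly without effect. In the lower bounds we may therefore assume, after scaling, that every hidden unit has $\beta=\pm1$ and that $\lambda\cdot x+\beta\neq0$ for all inputs $x$.

We use the set
$$\Omega=\{(p,q)\in\mathbb R^2 : |2^p-2^q|<1\le 2^p+2^q\}.$$
Up to its boundary, this is the amoeba of a line; see Passare [11].

**Lemma 1** *(a) For $X,Y\ne0$,*
$$\theta(X+Y-1)+\theta(-X-Y-1)-\theta(X-Y-1)-\theta(Y-X-1)=\operatorname{sgn}(XY)\,1_\Omega(\log|X|,\log|Y|).$$
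*(b) The area $\alpha_0$ of $\Omega$ is positive and finite. For $r\ge1$, the part of $\Omega$ outside $[-r,r]^2$ has area $O(2^{-r})$. In any square of side $\Lambda\ge1$, the points within distance $\varepsilon\le1$ of the boundary of $\Omega$ have area $O(\varepsilon\Lambda)$.*

**Proof**
The left side of (a) equals $1_{|X+Y|\ge1}-1_{|X-Y|\ge1}$, which gives the identity. The set $\Omega$ is symmetric in $p,q$ and contains $[-1,0]^2$. For $|q|\ge1$ its section at height $q$ has length $O(2^{-|q|})$. Its boundary consists of the three monotone curves $2^p+2^q=1$ and $2^p-2^q=\pm1$. These facts give (b). ∎

## 3 Main Results

The size $n^5\log^2k$ arises as a product of three factors. There are about $n^3$ triples $(j,a,b)$. Each has about $\log^2k$ pairs of scales for $|x_j-x_a|$ and $|x_j-x_b|$. Each pair of scales takes about $n^2$ units to reach the required accuracy.

### 3.1 A 2-LP for ABSSORT$(n,k)$

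Let $n\ge3$ and $k\ge2$, and fix $j$. For $a\ne j$ put
$$u_a=2(x_j-x_a)+\operatorname{sgn}(j-a),\qquad \sigma_a=\operatorname{sgn}u_a=2\theta(u_a)-1 .$$
Then $1\le|u_a|\le4k+1$, and $\sigma_a=1$ exactly when $x_a$ precedes $x_j$. Let $S=\sum_a\sigma_a$ and $S_i=2i-n-1$. The number
$$2-(S-S_i)^2=3-n-S_i^2+2S_iS-2\sum_{a<b}\sigma_a\sigma_b \tag{1}$$
equals 2 if $y_{ij}=1$, and is at most $-2$ otherwise. So it suffices to find a linear combination $Z$ of hidden units such that
$$\Big|Z(x)-\sum_{a<b}\sigma_a\sigma_b\Big|<1\quad\text{for all inputs }x. \tag{2}$$

Put $\ell=\log(n\log k)$, $\eta=\eta_0/(n\ell^{2/3})$ and $r=2\log(1/\eta)$, where $\eta_0$ is a small constant chosen below. Let $I$ be a shortest interval that contains $[-r,\log(4k+1)+r]$ and whose length $\Lambda$ is a multiple of $\eta$. Divide $I^2$ into squares of side $\eta$. For each pair $a<b$, form a set $P_{ab}$ by choosing one uniform point in every square. All choices are independent.

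For each $(s,t)\in P_{ab}$ introduce the four units $\theta(\pm2^{-s}u_a\pm2^{-t}u_b-1)$. Write $\Omega_{ab}(x)=(\log|u_a|,\log|u_b|)-\Omega$. By Lemma 1(a),
$$Z(x)=\frac{\eta^2}{\alpha_0}\sum_{a<b}\sigma_a\sigma_b\,|P_{ab}\cap\Omega_{ab}(x)| \tag{3}$$
is a linear combination of these units.

Put two inputs in the same class if they agree in all $\sigma_a$ and all $\lfloor\Lambda\eta^{-2}\log|u_a|\rfloor$. The number of classes is at most
$$(2\Lambda/\eta)^{2n}=\exp\big(O(n\ell\log(1/\eta_0))\big). \tag{4}$$
Fix a class. Let $\Omega^+_{ab}$ be the union and $\Omega^-_{ab}$ the intersection of the sets $\Omega_{ab}(x)\cap I^2$ over the class. The sets $\Omega_{ab}(x)$ differ by translations of length at most $2\eta^2/\Lambda$. By Lemma 1(b), $\Omega^+_{ab}\setminus\Omega^-_{ab}$ has area $O(\eta^2)$, and both sets have area $\alpha_0+O(\eta^2)$.

Define $Z^+$ by using, in (3), the set $\Omega^+_{ab}$ where $\sigma_a\sigma_b=1$ and the set $\Omega^-_{ab}$ elsewhere. Define $Z^-$ by the opposite choice. Then $Z^-\le Z(x)\le Z^+$ throughout the class. The means of $Z^\pm$ differ from $\sum_{a<b}\sigma_a\sigma_b$ by $O(n^2\eta^2)$, which is at most $1/2$ for small $\eta_0$.

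The number of points of $P_{ab}$ in a given set has variance $\sum\pi(1-\pi)$, where $\pi$ is the fraction of a square that the set covers. We bound this sum for $\Omega_{ab}(x)$. Among the squares that meet $(\log|u_a|,\log|u_b|)+[-r,r]^2$, only $O(r/\eta)$ have $0<\pi<1$. The other squares have $\sum\pi=O(1)$. Passing to $\Omega_{ab}^\pm$ changes the variance by $O(1)$.

Hence $Z^\pm$ is a sum of independent terms of size $O(\eta^2)$, with total variance $O(n^2\eta^3r)$. Since $r=O(\ell\log(1/\eta_0))$, both quantities are $O(\eta_0^2/(n\ell))$. By Bernstein's inequality, $Z^\pm$ deviates from its mean by $1/2$ or more with probability at most $2\exp(-n\ell/(C\eta_0^2))$, for an absolute $C$. For a sufficiently small absolute $\eta_0$, a union bound over the classes counted in (4) shows that (2) holds with positive probability.

Repeating the construction for all $j$ takes $O(n^3\Lambda^2/\eta^2)$ hidden units, and $\Lambda=O(\log(nk))$. We have obtained the following result.

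**Theorem 1** *For $n\ge3$ and $k\ge2$, $\;N(n,k)=O\big(n^5\log^2(nk)\log^{4/3}(n\log k)\big)$.*

### 3.2 A cubic lower bound

Let $n\ge3$ and $k\ge n^{28}$, and consider a 2-LP with $N$ hidden units that solves ABSSORT$(n,k)$. Put $q=\lfloor(k/3)^{1/7}\rfloor$, so that $q\gtrsim n^4$. Make the following independent uniform choices:

- distinct indices $j,a,b$;
- $x_j=t\in\{1,\dots,q^6\}$, and $x_z\in\{2q^7+1,\dots,3q^7\}$ for each $z\ne j,a,b$;
- $\alpha\in[1,2]$ and $\alpha'\in[4,5]$, which define $u=\lceil q^\alpha\rceil$ and $v=\lceil q^{\alpha'}\rceil$.

Consider the four inputs with $x_a=t\pm u$ and $x_b=t\pm v$. On these, $y_{2j}=1$ exactly when the two signs differ. The affine combination $g$ that feeds this output therefore has $g_{++}+g_{--}-g_{+-}-g_{-+}<0$. So some hidden unit *splits*, meaning that its own alternating sum over the four inputs is nonzero.

Fix a unit and condition on $j,a,b$. On the four inputs it equals $\theta(\pm\lambda_au\pm\lambda_bv+\gamma)$, where
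$$\gamma=\beta+(\lambda_j+\lambda_a+\lambda_b)t+\sum_z\lambda_zx_z\ne0 .$$
Apply Lemma 1(a), after complementing the unit if $\gamma>0$. It shows that splitting requires $\lambda_a\lambda_b\ne0$ and
$$(\log|\lambda_au/\gamma|,\ \log|\lambda_bv/\gamma|)\in\Omega. \tag{5}$$
The point $(\log u,\log v)$ is independent of $\gamma$, and lies within $O(1/q)$ of a uniform point of a square of side $\log q$. By Lemma 1(b), the probability of (5) is $O(1/\log^2q)$.

Suppose that $|\lambda_z|\ge\min(|\lambda_j|,|\lambda_a|,|\lambda_b|)$ for some other index $z$. We claim that (5) then has probability $O(1/q)$. Note that (5) forces $|\gamma|$, $|\lambda_a|u$ and $|\lambda_b|v$ to satisfy the triangle inequalities.

- If $|\lambda_z|\ge\min(|\lambda_a|,|\lambda_b|)$, then, given the other choices, only $O(q^5)$ of the $q^7$ values of $x_z$ are possible.
- If $|\lambda_a|\le3|\lambda_b|$, then $v$ lies within $3q^2$ of $|\gamma/\lambda_b|$. Each value of $v$ has probability $O(q^{-4})$.
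- In the remaining case $|\lambda_j|<|\lambda_b|<|\lambda_a|/3$. Then $|\lambda_j+\lambda_a+\lambda_b|\ge|\lambda_a|/3$ and $|\gamma|\le2|\lambda_a|q^5$, so only $O(q^5)$ of the $q^6$ values of $t$ are possible.

This proves the claim. The probability that no such $z$ exists is at most $1/\binom n3$. Summing over the units gives
$$1\le N\cdot O\Big(\frac1{n^3\log^2q}+\frac1q\Big).$$
Since $q\gtrsim n^3\log^2q$ and $\log q\gtrsim\log k$, we arrive at the following theorem.

**Theorem 2** *For $n\ge3$ and $k\ge n^{28}$, $\;N(n,k)\gtrsim n^3\log^2k$.*

### 3.3 Four lemmas

The further factor $n^2$ comes from accuracy. We first show that a quadratic polynomial which recognizes one value of a sum of signs has almost the coefficients of the square in (1). For $f\in\mathbb R^p$ with mean $\bar f$, put $\|f\|=|\bar f|+\sum_b|f_b-\bar f|$.

**Lemma 2** *Let $p$ be a sufficiently large multiple of 4, and let $S_0$ be even with $|S_0|\le p/4$. Suppose that*
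$$q(s)=\sum_{b<c}Q_{bc}s_bs_c+h\cdot s+q_0,\qquad s\in\{\pm1\}^p,$$
*is nonnegative exactly when $\sum_bs_b=S_0$. Put $Q_{cb}=Q_{bc}$ and $e_b=-\sum_{c\ne b}Q_{bc}/(p-2)$. Then $\bar e>0$, $\|e\|=O(\bar e)$ and $\|h-S_0e\|=O(\bar e)$.*

**Proof**
Take $\tau\in\{\pm1\}^p$ with sum zero, and average $q$ over the permutations of coordinates that preserve $\tau$. With $S=\sum_b s_b$ and $R=\tau\cdot s$, the result has the form
$$\tilde q(S,R)=-\alpha S^2+\beta SR+\gamma R^2+\bar hS+\frac{\tau\cdot h}{p}R+\text{const}.$$
Its coefficient of $s_bs_c$ is $-2\alpha+\beta(\tau_b+\tau_c)+2\gamma\tau_b\tau_c$. Averaging preserves $\bar e$ and $\tau\cdot e$, so
$$(p-2)\bar e=2(p-1)\alpha+2\gamma,\qquad \beta=-\tau\cdot e/p .$$

Let $R\equiv S_0\pmod 4$ and $|R|\le p/2$. Then $(S_0,R)$ and $(S_0\pm4,R)$ are attained by sign vectors, so $\tilde q(S_0\pm4,R)<0\le\tilde q(S_0,R)$. This yields
$$0\le\tilde q(S_0,R)<16\alpha,\qquad |\bar h-2\alpha S_0+\beta R|<4\alpha .$$
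In particular $\alpha>0$. Interpolating at three such values of $R$, at mutual distance at least $p/4$, gives $\gamma=O(\alpha/p^2)$. It also shows that $\tau\cdot(h-S_0e)$, $\tau\cdot e$ and $\bar h-2\alpha S_0$ are $O(\alpha)$. Hence $\bar e=2\alpha(1+O(1/p))$ and $\bar h-S_0\bar e=O(\bar e)$.

Finally, every $f\in\mathbb R^p$ satisfies
$$\max_\tau\tau\cdot f=\sum_b|f_b-\operatorname{median}f|\ge\tfrac12\sum_b|f_b-\bar f|.$$
Apply this to $e$ and to $h-S_0e$. ∎

**Lemma 3** *Let $\Phi$, defined on a finite product set, be a sum of functions of at most $d$ coordinates each. For two points $x^0,x$, let $x^{(a)}$ be $x^0$ with coordinate $a$ replaced by $x_a$. Then*
$$\sum_a|\Phi(x^{(a)})-\Phi(x^0)|\le4d^2\max|\Phi| .$$

**Proof**
For each $a$ with $\Phi(x^{(a)})>\Phi(x^0)$, replace $x^0_a$ by $x_a$ independently with probability $t$. The mean of $\Phi$ is a polynomial in $t$ of degree at most $d$, bounded by $\max|\Phi|$ on $[0,1]$. Its derivative at 0 is the sum of the positive differences. By Markov's polynomial inequality this is at most $2d^2\max|\Phi|$. The negative differences are treated in the same way. ∎

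**Lemma 4** *Let $U_a,V_b$ $(1\le a,b\le m)$ be finite probability spaces, and let $Y_{ab}:U_a\times V_b\to\mathbb R$. Suppose that*
$$\sum_a\Big|\sum_b\epsilon_bY_{ab}(u_a,v_b)\Big|\le K$$
*for all $u_a\in U_a$, $v_b\in V_b$ and $\epsilon_b=\pm1$. Then at least $4/5$ of the pairs $(a,b)$ satisfy both $\max|Y_{ab}|\le10K/m$ and $\|Y_{ab}\|_2\le120Km^{-3/2}$.*

**Proof**
For a permutation $\pi$, choose $(u_a,v_{\pi(a)})$ to maximize $|Y_{a\pi(a)}|$. Averaging over the signs gives $\sum_a\max|Y_{a\pi(a)}|\le K$. Averaging over $\pi$ shows that the mean of $\max|Y_{ab}|$ over all pairs is at most $K/m$. So at least $9/10$ of the pairs are *tame*, meaning that $\max|Y_{ab}|\le K_0:=10K/m$.

Now let all $v_b$ and $\epsilon_b$ be independent and random, the signs being uniform. Put $Z_a=\sum'_b\epsilon_bY_{ab}(u_a,v_b)$, where the prime restricts the sum to tame pairs. Choose $u_a$ to maximize $\sigma_a^2=\mathbb EZ_a^2$, so that $\sigma_a^2\ge\sum_b'\|Y_{ab}\|_2^2$. Jensen's inequality gives $\sum_a\mathbb E|Z_a|\le K$.

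We have $\mathbb EZ_a^4\le3\sigma_a^4+K_0^2\sigma_a^2$. By Hölder's inequality, $\mathbb E|Z_a|\ge\sigma_a/2$ whenever $\sigma_a\ge K_0$. Thus $\sum_a\sigma_a\le12K$, and $\sum'_{a,b}\|Y_{ab}\|_2\le12K\sqrt m$. Consequently at most $m^2/10$ tame pairs violate the second bound. ∎

The last lemma states that an accurate picture of a checkerboard needs many half-planes, whatever their weights. Put $\delta=n^{-20}$. By *standard grids* we mean sets
$$U=\{\delta(l+\zeta):l\in\mathbb Z,\ |l|\le n^{50}\},\qquad V=\{\delta(l+\zeta'):l\in\mathbb Z,\ 1\le l\le n^{21}\},$$
with $0<|\zeta|<1$ and $0\le\zeta'<1$. They carry the probability measures proportional to $1/(1+|u|)$ and $1/v$, respectively.

**Lemma 5** *Let $n$ be sufficiently large, $1\le M\le n^2/100$, and let $U,V$ be standard grids. Suppose that a function*
$$F(u,v)=F_0(v)+\sum_{i=1}^M\omega_i\,\theta(u-\nu_i-\mu_iv)$$
*satisfies, on $U\times(V\cup-V)$,*
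$$F(u,v)=\operatorname{sgn}(v)\big[\theta(u)(1+E_1(|v|))+E_2(u)+E_3(u,|v|)\big],$$
*where $|E_1|,|E_2|\le\varepsilon\le1$ and $|E_3|\le1$. Then*
$$M^{1/2}\varepsilon+M^{3/4}\|E_3\|_2\log n\gtrsim1 .$$

**Proof**
We construct a function $f$ orthogonal to the $M$ half-planes, and evaluate its integral against $F$ in two ways.

*The test function.* Let $D=\lceil\sqrt{2M}\,\rceil$, so that $4D\le n$. Consider the trigonometric polynomials in $(\nu,\mu)$ with frequencies in $\{0,\dots,D-1\}^2$. Those vanishing at all $(\nu_i,\mu_i)$ form a subspace of dimension at least $D^2/2$. Take a basis $(P_r)$ of this subspace, orthonormal for the uniform probability measure on the torus, and put
$$T(\nu,\mu)=D^{-2}\sum_r|P_r(\nu,\mu)|^2=\sum_{|l|,|l'|<D}t_{ll'}\,e^{\mathrm i(l\nu+l'\mu)} .$$
For an orthonormal basis of the whole space the same expression is identically 1. Hence $0\le T\le1$ and $\sum|t_{ll'}|^2\le1$. Moreover $t_{00}\ge1/2$ and $T(\nu_i,\mu_i)=0$.

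Fix a smooth $\varphi\ge0$ with integral 1 and support in $[-1/4,1/4]$, and put $\psi(\xi)=\varphi(\xi-\frac12)-\varphi(\xi+\frac12)$. For integers $l$,
$$\int\psi(\xi-l)\operatorname{sgn}\xi\,d\xi=2\cdot1_{l=0}. \tag{6}$$
Define
$$\Gamma(\xi,\eta)=\sum_{l,l'} t_{ll'}\psi(\xi-l)\psi(\eta-l'),\qquad \Psi(u,v)=\int|\xi|\,\Gamma(\xi,\xi v)e^{\mathrm i\xi u}d\xi,\qquad f=-\partial_u\Psi .$$
The function $\Gamma$ vanishes unless $1/4\le|\xi|,|\eta|\le D$. It and its derivatives of order at most two are $O(1)$ in both $L^\infty$ and $L^2$, so that also $\|\Gamma\|_1=O(D)$. Therefore $f$ vanishes unless $v\in J=\{1/n\le|v|\le n\}$. A direct estimate and two integrations by parts give
$$|f(u,v)|=O(\min(n^3,\,n^5/u^2)). \tag{7}$$
We have $\int f(u,v)\,du=0$ for every $v$. The substitution $\eta=\xi v$ gives
$$\iint f\,\theta(u-\nu_i-\mu_iv)\,du\,dv=\int\Psi(\nu_i+\mu_iv,v)\,dv=\iint\Gamma(\xi,\eta) e^{\mathrm i(\xi\nu_i+\eta\mu_i)}d\xi\,d\eta=0, \tag{8}$$
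because the last integral contains the factor $T(\nu_i,\mu_i)$.

Let $W=[-n^{10},n^{10}]\times J$. A superscript $\#$ denotes evaluation at the nearest grid point. Note that $|F^\#|\le4$.

*First evaluation.* We show that $\int_WfF^\#=O(n^{-2})$. The weights $\omega_i$ may be huge, so we first merge nearby lines. Write $\ell_i(v)=\nu_i+\mu_iv$. Choose $v_0\in V\cap[1,2]$ such that $|\ell_i(v_0)-\ell_{i'}(v_0)|\le\delta$ implies $|\mu_i-\mu_{i'}|\le n^{-11}$. This is possible because each of the $O(n^4)$ pairs excludes only $O(n^{11})$ of the at least $n^{20}$ candidates.

Call a line *inner* if $\ell_i(v_0)\in(u,u+\delta]$ for consecutive points $u,u+\delta$ of $U$, and *outer* otherwise. Group the inner lines by this interval. The total weight of a group is $F(u+\delta,v_0)-F(u,v_0)$, which is at most 8 in absolute value. Choose one representative in each group and give it the weight of the group. Let $F'$ be the resulting sum of half-plane indicators, so that $|F'|\le8M$.

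Remove from $W$ the following sets.

- The points within distance $2\delta$ of a line. Each line accounts for area $O(n^{-10})$.
- The points between an inner line and its representative. The two differ by $O(n^{-10})$ on $J$, so each inner line accounts for area $O(n^{-9})$.
- The rows $v$ in which an outer line meets $W$. Such a line has $|\ell_i(v_0)|\ge n^{30}/2$, hence $|\mu_i|\gtrsim n^{29}$, and accounts for area $O(n^{-9})$.

The removed area is $O(n^{-7})$. On the rest of $W$, the difference $F^\#-F'$ is a function $F_1(v)$ of $v$ alone, and $F_1=O(n^2)$. Put $F_1=0$ on rows that were removed entirely. By (7) and (8),
$$\int_WfF^\#=\int_{\mathbb R\times J}f\,(F'+F_1)+O(n^{-2})=O(n^{-2}). \tag{9}$$

*Second evaluation.* We integrate the three terms in the assumed formula for $F$ separately. In the first, (7) allows us to replace $\theta(u)^\#$ by $\theta(u)$, and $W$ by $\mathbb R\times J$, at a cost of $O(n^{-2})$. By (6), the term then contributes
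$$\int\operatorname{sgn}(v)\Psi(0,v)(1+E_1^\#)\,dv=\iint\Gamma\operatorname{sgn}(\xi\eta)\,d\xi\,d\eta+O(\varepsilon\|\Gamma\|_1)=4t_{00}+O(D\varepsilon).$$

For the second term, (6) gives
$$f_1(u):=\int f(u,v)\operatorname{sgn}v\,dv=-2\mathrm i\int|\xi|\sum_lt_{l0}\psi(\xi-l)\,e^{\mathrm i\xi u}d\xi .$$
By Plancherel's theorem, $f_1$ and $uf_1$ have $L^2$ norm $O(D)$. Hence $\|f_1\|_1=O(D)$, and the term contributes $O(D\varepsilon)$.

For the third term, use $1+|u|\le2(1+|v|)+u^2/(1+|v|)$. Since $|\xi|\ge1/4$ on the support of $\Gamma$, Plancherel's theorem gives
$$\int|f|^2(1+|u|)\,du=O\Big((1+|v|)\int\xi^4\,(|\Gamma|^2+|\nabla\Gamma|^2)(\xi,\xi v)\,d\xi\Big).$$
Multiplying by $|v|$, integrating, and substituting $\eta=\xi v$, we find
$$\iint|f|^2(1+|u|)|v|\,du\,dv=O\Big(\iint(|\xi|+|\eta|)\,|\xi\eta|\,(|\Gamma|^2+|\nabla\Gamma|^2)\,d\xi\,d\eta\Big)=O(D^3).$$
The sums $\sum_U\delta/(1+|u|)$ and $\sum_V\delta/v$ are $O(\log n)$, so
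$$\int_W\frac{(E_3^\#)^2}{(1+|u|)|v|}\,du\,dv=O(\|E_3\|_2^2\log^2n).$$
By the Cauchy–Schwarz inequality, the third term contributes $O(D^{3/2}\|E_3\|_2\log n)$.

Since $4t_{00}\ge2$, comparison with (9) proves the lemma. ∎

### 3.4 A quintic lower bound

Let $\log k\ge n^{12}$, and consider a 2-LP with $N$ hidden units that solves ABSSORT$(n,k)$. Theorem 2 gives the desired bound for bounded $n$, and $N(n,k)$ is monotone in $n$. So we may assume that $n$ is large and odd. Put $L=\lfloor\frac16\log k\rfloor$. We may also assume that $N\le n^5L^2$.

With the $i$-th hidden unit $\theta(\lambda\cdot x\pm1)$ associate the *slab* $\chi_i(x)=1_{|\lambda\cdot x|<1}$. The values of the unit at $x$ and at $-x$ add up to $1\pm\chi_i(x)$.

**A random set of inputs.** Let $m=2\lfloor n/24\rfloor$. Use a uniformly random permutation to divide the indices into one index $j$, a set $A$ of size $m$, a set $B$ of size $4m$ with a subset $B_1$ of size $m$, and the remaining set $Z$. Then $|Z|$ is even and at least $n/2$. The *blocks* are the set $A\cup\{j\}$ and the singletons in $B$.

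Give each index $c$ a scale $R_c$. The indices of $A\cup\{j\}$ share one scale, whose logarithm is uniform in $\{L+1,\dots,2L\}$. For each $b\in B$, $\log R_b$ is uniform in $\{3L+1,\dots,4L\}$. These choices are independent. For $z\in Z$, let $R_z=2^{5L}$.

Given the scales, choose independent uniform shifts $\zeta_c\in\{0,\dots,R_c-1\}$. With $l$ ranging over the integers, put
$$
\begin{aligned}
X_a&=\{\zeta_a+lR_a:|l|\le n^{50}\}&&(a\in A),\\
X_j&=\{t_0,t_1\},\quad t_0=\zeta_j-(n^{50}+1)R_j,\quad t_1=\zeta_j,\\
X_b&=\{\pm(\zeta_b+lR_b):1\le l\le n^{21}\}&&(b\in B).
\end{aligned}
$$
Let $X_z=\{R_z+\zeta_z\}$ for half of the $z\in Z$, and $X_z=\{-R_z-\zeta_z\}$ for the other half. The set $X=\prod_cX_c$ consists of valid inputs. With $K=n^{51}$ we have $|X_c|\le K$ and $|x_c|\le KR_c$ on $X$. Every coordinate in $B\cup Z$ exceeds $x_j$ in absolute value.

The *anchor* of $a\in A$ is $\min X_a$, and the anchor of $b\in B$ is $\zeta_b+R_b$. Let $X^{ab}\subset X$ be the set on which $x_j,x_a,x_b$ vary and the other coordinates of $A\cup B$ are at their anchors.

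**The slabs on this set.** Let $Y$ be $X$ or some $X^{ab}$. It has at most $T$ points, where $T=K^n$ or $T=K^3$, respectively. Fix a slab, and condition on the division and the scales. Put $\rho_c=|\lambda_c|R_c$ and $\rho^*=\max_c\rho_c$. Slabs with $\lambda=0$ are constant and can be ignored.

Label the points of $Y$ by their integers $l$ and their signs. For a given label, $\lambda\cdot x$ falls in a given interval of length $\Lambda$ with probability at most $\Lambda/\rho^*+2^{-L}$. To see this, vary only the shift of a coordinate that attains $\rho^*$.

If the slab depends on $x_c$ on $Y$, then $\lambda_c\neq0$ and three things happen. Some point has $|\lambda\cdot x|<1$. Some point has $\lambda\cdot x$ within $2K\rho_c$ of $\pm1$. Some point has $|\lambda\cdot x|\ge1$, which forces $\rho^*\ge1/(nK)$. So this dependence has probability at most
$$T^4\big(\min(\rho_c,\ 1/\rho_c,\ \rho_c/\rho^*)+2^{-L}\big). \tag{10}$$

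Call $c$ *dominant* for the slab if $|\lambda_c|>|\lambda_z|$ for all $z\in Z$. If $c\notin Z$ is not dominant, then (10) is at most $2T^42^{-L}$.

Now condition only on the division, and take $q\in\{2,3\}$ coordinates with nonzero weights from different blocks. The probability that all of them have $|\log\rho_c|\le t$ is at most $((2t+1)/L)^q$. Also $T^42^{-L}\le L^{-3}$. By (10), the slab depends on all $q$ coordinates on $Y$ with probability at most
$$\mathbb E\min\big(1,\ T^42^{-\max_c|\log\rho_c|}\big)+L^{-3}=O\big(((\log T)/L)^q\big). \tag{11}$$

Call a slab *mixed* if, on $X$, it depends on both $A\cup\{j\}$ and $B$. Put $d=\lceil10\log n\rceil$. Each of the following properties holds with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$.

1. $\zeta_a\ne\zeta_j$ for all $a\in A$. The failure probability is at most $n2^{-L}$.
2. On $X$, every slab depends only on its dominant coordinates. The failure probability is at most $2NnK^{4n}2^{-L}$.
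3. On $X$, every slab depends on at most two blocks. By (11), the failure probability is $O(Nn^3(n\log n)^3/L^3)=O(n^{11}\log^3n/L)$.
4. Every mixed slab has fewer than $d$ dominant coordinates. A slab with $d$ dominant coordinates has its $d$ largest weights, in absolute value, outside $Z$, which has probability at most $2^{-d}$. By (11), the failure probability is therefore $O(N2^{-d}n^2(n\log n)^2/L^2)=O(\log^2n/n)$.

Let $M_{ab}$ count the slabs for which $j,a,b$ are all dominant and which depend on all three coordinates on $X^{ab}$. Conditioning on the set $Z\cup\{j,a,b\}$ shows that $j,a,b$ are all dominant with probability at most $1/\binom{|Z|+3}{3}=O(n^{-3})$. Combining this with (11) for $q=2$ and $T=K^3$ gives $\mathbb EM_{ab}=O(N\log^2n/(n^3L^2))$. We can therefore fix all random choices so that properties 1–4 hold and
$$\frac1{m^2}\sum_{a\in A}\sum_{b\in B_1}M_{ab}=O\Big(\frac{N\log^2n}{n^3L^2}\Big). \tag{12}$$

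**The median output.** Let $g$ be the affine combination that feeds the output $y_{(n+1)/2,\,j}$. Put $G(x)=g(x)+g(-x)$, which is an affine combination of the slabs. For $x\in X$, write $w$ for the coordinates in $A\cup\{j\}$, and let $\kappa(w)=|\{a\in A:x_a<x_j\}|$. For $b\in B$, write $x_b=s_br_b$ with $s_b=\pm1$ and $r_b>0$.

By property 1, $x_j$ differs from all other coordinates, so the output takes the same value at $x$ and at $-x$. Hence
$$G(x)\ge0\iff\sum_{b\in B}s_b=2\kappa(w)-m. \tag{13}$$
By property 3, for fixed $w$ and $r$ the function $G$ is a polynomial of degree at most two in $s$, whose quadratic part does not depend on $w$. Let $h(w,r)$ be its vector of linear coefficients.

Let $w^0$ and $w^1$ have all coordinates of $A$ at their anchors, with $x_j=t_0$ and $x_j=t_1$, respectively. Then $\kappa(w^0)=0$ and $\kappa(w^1)=m$. Put $H=h(w,r)-h(w^0,r)$. Only the mixed slabs that depend on $x_b$ contribute to $H_b$. Thus $H_b$ is a function of $w$ and $r_b$ alone. By properties 2 and 4, it is a sum of functions that each involve at most $d$ coordinates of $w$. Define $H^*_b(r_b)=H_b(w^1,r_b)/m$.

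Fix $r$ and apply Lemma 2 to (13), with $p=4m$. The vector $e$ is the same for all $w$, so $\|H-2\kappa(w)e\|=O(\bar e)$. In particular $\|H^*-2e\|=O(\bar e/m)$. It follows that $H^*$ has mean at least $\bar e$, and that
$$\|H^*\|=O(\bar e),\qquad\|H-\kappa(w)H^*\|=O(\bar e). \tag{14}$$

From now on keep $r_b$ at its anchor for $b\notin B_1$. Let $\langle f\rangle$ denote the mean of a vector $f$ over $B\setminus B_1$. Then $|\langle f\rangle-\bar f|\le\|f\|/(3m)$, and hence
$$|\langle f\rangle|+\sum_b|f_b-\langle f\rangle|\le3\|f\|.$$
The number $\langle H^*\rangle$ does not depend on $r$, and it is at least $\bar e/2$ for every $r$. Rescale $G$ so that $\langle H^*\rangle=1$. Then $\bar e\le2$ for every $r$.

Put $\Phi_0(w)=\langle H\rangle-\kappa(w)$, and define $\Phi_b$ for $b\in B_1$ by
$$H_b(w,r_b)=\kappa(w)H_b^*(r_b)+\Phi_0(w)+\Phi_b(w,r_b). \tag{15}$$
By (14), for all $w$ and $r$,
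$$\sum_{b\in B_1}|H^*_b(r_b)-1|=O(1),\qquad|\Phi_0(w)|=O(1),\qquad\sum_{b\in B_1}|\Phi_b(w,r_b)|=O(1). \tag{16}$$

**Isolating one triple.** Let $\Phi$ be a function of $w$. Write $\Phi(t;x_a)$ for its value at $x_j=t$ and the given $x_a$, with the other coordinates of $A$ at their anchors. Put
$$\Delta_a\Phi(x_a)=\Phi(t_0;x_a)-\Phi(w^0)-\Phi(t_1;x_a)+\Phi(w^1).$$
The variables $u=\delta(x_a-t_1)/R_a$ and $v=\delta r_b/R_b$ range over standard grids, and $\Delta_a\kappa=\theta(u)$. With $Y_{ab}=\Delta_a\Phi_b$, equation (15) becomes
$$\Delta_aH_b=\theta(u)H_b^*(v)+\Delta_a\Phi_0(u)+Y_{ab}(u,v). \tag{17}$$

The left side is a linear combination of the functions $\Delta_a[\chi_i(w,r_b)-\chi_i(w,-r_b)]$, taken over the mixed slabs that depend on $x_b$. Such a function vanishes unless the slab depends on all of $x_j,x_a,x_b$ on $X^{ab}$. By property 2, at most $M_{ab}$ slabs remain.

Each remaining slab has $\lambda_a\ne0$. It contributes a function of $v$ and four strip indicators, that is, eight terms of the form $\theta(u-\nu-\mu v)$. The whole expression is odd in $v$. So the odd extension of (17) has the form required in Lemma 5, with $M=\max(1,8M_{ab})$.

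For fixed $x_j$, Lemma 3 applies to $\Phi_0$ and to $\sum_{b\in B_1}\epsilon_b\Phi_b(\cdot,r_b)$, for any signs $\epsilon_b$ and any $r$. Together with (16), it gives
$$\sum_a\max|\Delta_a\Phi_0|=O(d^2),\qquad\sum_a\Big|\sum_{b\in B_1}\epsilon_bY_{ab}(u_a,v_b)\Big|=O(d^2)$$
for all $u_a$, $v_b$ and $\epsilon_b$. By (16) we also have $\sum_{b\in B_1}\max|H_b^*-1|=O(1)$.

Lemma 4 excludes at most one fifth of the pairs $(a,b)\in A\times B_1$. Each of the three quantities $\max|\Delta_a\Phi_0|$, $\max|H_b^*-1|$ and $M_{ab}$ exceeds ten times its mean on at most one tenth of the pairs. So, using (12), some pair satisfies
$$\max|H^*_b-1|+\max|\Delta_a\Phi_0|+\max|Y_{ab}|=O\Big(\frac{\log^2n}{n}\Big),$$
$$\|Y_{ab}\|_2=O\Big(\frac{\log^2n}{n^{3/2}}\Big),\qquad M_{ab}=O\Big(\frac{N\log^2n}{n^3L^2}\Big).$$
For this pair, either $M>n^2/100$, or Lemma 5 gives
$$M^{1/2}\,\frac{\log^2n}{n}+M^{3/4}\,\frac{\log^3n}{n^{3/2}}\gtrsim1 .$$
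In both cases $M_{ab}\gtrsim n^2/\log^4n$. Comparing the two bounds on $M_{ab}$ establishes our main theorem.

**Theorem 3** *For $n\ge3$ and $\log k\ge n^{12}$, $\;N(n,k)\gtrsim n^5\log^2k/\log^6n$.*

## 4 Concluding Remarks

We have measured the cost of sorting bounded integers with two layers of hard-limiting units instead of three. For $\log k\ge n^{12}$, Theorems 1 and 3 differ by a factor $O(\log^6n\,\log^{4/3}(n\log k))$. In that range the cost is $n^5\log^2k$ up to this factor, against the $O(n^2)$ hidden units of the three-layered perceptron in [13].

Three questions remain. First, the logarithmic factors in Theorems 1 and 3 do not match. Second, for $n^{28}\le k<2^{n^{12}}$ our results place the exponent of $n$ only between 3 and 5. We did not optimize these thresholds, but the proof of Theorem 3 relies on $\log k$ being polynomially large in $n$ to keep every slab within two blocks. Third, the network of Theorem 1 is obtained by random choice, and we have not given an explicit network of the same size.
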